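# Watermarks with Memory: Minimax Error Exponents under Exact Distribution Preservation

Claude

*Autonomous unpublished manuscript*

## Abstract

How reliable can a watermark be if it preserves the law of the text exactly and is verified without the model? We optimize jointly over keys, causal samplers, codes and decoders, for sources whose next-token probabilities never exceed $1-\Delta$. For $\Delta\le1/2$ and any subexponential number of messages, the optimal exponent of the complete-message error equals $\log(4/\pi)$ if and only if $\Delta(1-\Delta)\ge\pi^2/64$. Below this threshold it is of order $\Delta$. For detection alone, we determine the exponent for every $\Delta\in(0,1)$. It is constant on a sequence of plateaus, and it is asymptotic to $e\Delta\log(1/\Delta)\log\log(1/\Delta)$ at low entropy. The optimal samplers steer hard on the rare keys for which verification is about to fail, and they cancel the resulting bias on the other keys. We prove that samplers which preserve the distribution one token at a time cannot match them.

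## 1 Introduction

A multi-bit watermark should leave the distribution of a language model unchanged, rarely flag human text, and return the entire payload to a verifier who lacks the model. Zhang et al. (2026) pose this as a minimax multiple-testing problem over $\Delta$-regular sources. For their mirrored sampler PIVOT, they find the best additive detection score over a relaxed moment class. They note that this does not give optimality for the complete message.

Other optimality results also fix part of the design. Li et al. (2025) optimize scores for two given samplers, including Gumbel-max (Aaronson 2023). Tsur et al. (2025a,b) optimize one-token couplings under a min-entropy constraint. Gilani et al. (2026) study capacity for i.i.d. next-token distributions. Huang et al. (2023) and He et al. (2026) optimize over whole texts, with an encoder that knows the entire text law. Gloaguen et al. (2026) show empirically that an encoder gains from tracking the decoder's scores.

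This paper optimizes over all causal schemes. The starting observation is that exact preservation is an average over the key. An encoder can therefore favor high scores greedily on a small set of keys and correct for this on the rest. The freedom is limited, because greedy sampling produces atypical texts, and no text may receive more than its true probability. Phase transitions occur where this constraint starts to bind.

There are three main results.

1. We determine the minimax complete-message exponent for $\Delta_c\le\Delta\le1/2$, where $\Delta_c\approx0.1905$. We show that this threshold is sharp, and we find the order of the exponent below it.
2. We determine the minimax detection exponent for every $\Delta\in(0,1)$.
3. We separate both exponents from those of all token-level schemes. For detection at low entropy, the ratio is unbounded.

Several ingredients are borrowed. Spending resources on rare events is familiar from feedback coding (Gallager and Nakiboğlu 2010). Lemma 2 uses a potential in the style of Blackwell (1956). The decoder extends the mirroring in PIVOT and MirrorMark (Jiang et al. 2026), using the joint mixability of symmetric unimodal laws (Wang and Wang 2016) and exponential balancing (Spencer 1977). Extreme points of the $\Delta$-regular class appear in Li et al. (2025), and random two-token sources in Gilani et al. (2026).

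## 2 Methodology

### 2.1 Problem setup

A source on a vocabulary of size $V$ is *$\Delta$-regular* if every next-token distribution $P_t$ satisfies $\max_vP_t(v)\le1-\Delta$.

A *scheme* consists of a key $\zeta$ with an arbitrary law, an encoder and a decoder, none of which depends on the source. At step $t$, the encoder sees the key, the message $r\in[m]$, the earlier tokens, private randomness, and the distributions $P_1,\ldots,P_t$ along the generated text. The decoder maps $(W^T,\zeta)$ to $\{0,1,\ldots,m\}$, where $0$ means "no watermark".

We require *exact preservation*: for every $\Delta$-regular source and every message, $W^T$ has the law of the source, averaged over the key. This is the guarantee of Theorem 1 of Zhang et al. (2026).

A scheme is *token-level* if its key has independent components $\zeta_1,\ldots,\zeta_T$, step $t$ uses only $\zeta^t$, and $W_t$ has law $P_t$ given $(\zeta^{t-1},W^{t-1})$ for every message. With ideal keys, PIVOT and Gumbel-max are token-level. So are stateful encoders that apply an unbiased sampler to a fresh key at each step.

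Throughout, put
$$
k=\Big\lceil\frac1{1-\Delta}\Big\rceil,\qquad
p=\big(1-\Delta,\ldots,1-\Delta,\;1-(k-1)(1-\Delta)\big)\in(0,1)^k,
$$
$$
\mathcal L=\Big\{\ell\in[0,\infty)^k:\sum_ip_i\ell_i=1\Big\}.
$$
We write $p(i^n)=\prod_tp_{i_t}$ and use the convention $0^0=1$.

### 2.2 Encoding: choosing among candidates

The $\Delta$-regular distributions form a polytope whose vertices are the rearrangements of $(p,0,\ldots,0)$. The encoder can therefore privately draw distinct *candidates* $A_{t,1},\ldots,A_{t,k}$ such that
$$\sum_ip_i\Pr(A_{t,i}=v)=P_t(v)\quad\text{for all }v.$$
The key gives an i.i.d. label to each position–token pair. It may also contain i.i.d. time-sharing variables $J_t$. Using only the message, the $J_t$, the candidates' labels so far, and separate private randomness, the encoder picks an index $I_t$ and emits $A_{t,I_t}$.

**Lemma 1.** If $I^T$ has law $p^{\otimes T}$, the scheme is exactly preserving.

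The next lemma controls a score and the law of the indices together. A *move* is a joint law of an index $I$ and a bounded variable $z>0$. A *strategy* is a randomized rule that chooses each move from the earlier outcomes.

**Lemma 2 (Domination).** Let $p$ be any positive probability vector on a finite set, with $\mathcal L$ defined as above. Suppose that for each $\omega\in[0,1]$ and $\ell\in\mathcal L$, some available move satisfies $\mathbb E[z^\omega\ell_I^{1-\omega}]<\Gamma$. Then there is a constant $C$ such that, for every $n$, some strategy satisfies
$$
\mathbb E\prod_{t\le n}z_t\le C\Gamma^n,\qquad
\Pr(I^n=i^n)\le C\Gamma^np(i^n)\quad\text{for all }i^n .
$$

Our encoders run this strategy only on an event whose probability is much smaller than $1/(C\Gamma^n)$, given any index history. Its bias can then be cancelled exactly on the complementary event.

### 2.3 Decoding: from a mirror to a polygon

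Let $f(x)=1/(2\cosh^2x)$. This is the density of $\sigma=\frac12\log\frac U{1-U}$ for $U$ uniform on $[0,1]$. Let the labels $\xi_{t,v}\in\mathbb R^3$ be rotationally invariant, with radial density $-2\rho f'(\rho)$. By Archimedes' theorem, $\langle u,\xi\rangle$ has density $f$ for every unit vector $u$. Write $\xi^K=\xi\mathbf 1\{|\xi|\le K\}$.

For $m\ge2$, each message has a score
$$
S_{r,t}=S_{r,t-1}+\langle u_{r,t},\xi^K_{t,W_t}\rangle,\qquad S_{r,0}=0.
$$
The directions are chosen as follows. Put $\varepsilon=K^{-1}\sqrt{(\log m)/T}$, and weight each pair $\{r,s\}$ proportionally to $\exp\{\varepsilon(S_{r,t-1}+S_{s,t-1})\}$. Let $b_r$ be the probability that the random pair contains $r$. Since $b_r\le1$ and $\sum_rb_r=2$, the $b_r$ are the side lengths of a closed, possibly degenerate, polygon. Choose unit vectors with $\sum_rb_ru_{r,t}=0$. For $m=2$, this is a mirror.

**Lemma 3.** For every text and key, $S_{r,T}+S_{s,T}\le4K\sqrt{T\log m}$ whenever $r\ne s$. For every fixed text,
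$$\Pr\big(\max_rS_{r,T}>\eta T\big)\le m\,e^{-\eta^2T/(2K^2)}.$$

The decoder returns the message whose score exceeds $\eta T$, and returns $0$ if there is none. When $\log m=o(T)$, at most one message qualifies for large $T$.

## 3 Statistical Framework

### 3.1 Multiple-hypothesis testing

Let $\beta_0$ be the largest probability, over fixed texts, that the decoder returns a nonzero value. Let $\beta_{\max}$ be the largest probability, over messages and $\Delta$-regular sources, that it fails to return the embedded message. Fix $\alpha\in(0,1)$ and define
$$
\beta_T^*=\inf\{\beta_{\max}:\text{exactly preserving schemes with }\beta_0\le\alpha\}.
$$
Write $\underline E$ and $\overline E$ for the lower and upper limits of $-T^{-1}\log\beta_T^*$.

Limits are taken with $V/T\to\infty$, so the text is short compared with the vocabulary. Only the converses use this condition. Some such condition is necessary: if $V\ge1/\Delta$ and $T/V\to\infty$, forbidding one keyed token at each step gives detection with no misses.

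### 3.2 Minimax complete-message recovery

Put
$$
B=\log\frac4\pi,\qquad \Delta_c=\frac{1-\sqrt{1-\pi^2/16}}2\approx0.1905 .
$$

**Theorem 1.** Let $0<\Delta\le1/2$ and $2\le m\le e^{o(T)}$.

(i) If $\Delta\ge\Delta_c$, then $\underline E=\overline E=B$.

(ii) If $\Delta<\Delta_c$, then $\overline E<B$. Moreover, $(2-\pi/2)\Delta\le\underline E\le\overline E\le C\Delta$ for an absolute constant $C$.

Thus, at the level of exponents, a source whose top token has probability $0.8$ is as good as one whose top token has probability $0.5$. Likewise, $o(T)$ payload bits are as reliable as one bit.

The threshold has a simple meaning. Greedy sampling picks each of two candidates half of the time. Under the source, this behavior has exponential cost $\mathrm{KL}(\frac12\|\Delta)$, which equals $B$ at $\Delta_c$.

### 3.3 Minimax detection

For $c\in[0,\infty)^k$, define
$$
\psi(c)=\inf\mathbb E\min_{i\le k}c_iZ_i,
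$$
where the infimum is over i.i.d. positive $Z_i$ with $\log Z_i$ bounded and $\mathbb E\log Z_i=0$. Put
$$
D(\Delta)=\inf_{0<\omega\le1}\ \inf_{\ell\in\mathcal L}\ -\frac1\omega\log\psi(\ell^{1-\omega}). \tag{1}
$$

**Theorem 2.** Let $m=1$ and $0<\Delta<1$.

(i) $\underline E=\overline E=D(\Delta)$.

(ii) $D(\Delta)\le k-1-\log k$, with equality if and only if $\prod_ip_i\ge e^{-k(k-1)}$.

(iii) As $\Delta\to0$, $D(\Delta)\sim e\,\Delta\log(1/\Delta)\log\log(1/\Delta)$.

The plateaus in (ii) include $[0.162,1/2]$, $[0.506,2/3]$ and $[0.667,3/4]$. On them, the exponent depends only on $k$, the smallest possible support size.

### 3.4 Token-level schemes are suboptimal

**Theorem 3.** Let $\Delta<1/2$, and restrict $\beta_T^*$ to token-level schemes. If $m\ge2$, then $\overline E<B$. If $m=1$, then
$$
\overline E<1-\log2\qquad\text{and}\qquad\overline E\le\Delta+\frac{\Delta}{1-\Delta}\log\frac1\Delta .
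$$

## 4 Numerical Results

The table evaluates the formulas in nats per token. The PIVOT column is the large-vocabulary rate $R^*_\Delta$ of Zhang et al. (2026). The Gumbel-max column is the efficiency of the optimal score of Li et al. (2025). As $\Delta\to0$, these two rates have orders $\Delta^2$ and $\Delta$.

| $\Delta$ | PIVOT detection | Gumbel-max detection | Optimal detection | Optimal recovery |
|---|---|---|---|---|
| 0.20 | 0.05 | 0.08 | 0.307 | 0.242 |
| 0.30 | 0.08 | 0.16 | 0.307 | 0.242 |
| 0.51 | – | 0.34 | 0.901 | – |

## 5 Conclusion

Exact preservation of the text law permits more reliable watermarks than token-level preservation does. The results here are asymptotic and assume ideal keys and unedited text. The encoders come from a minimax argument and are not claimed to be efficient. The exact recovery exponent remains open for $\Delta<\Delta_c$ and is not treated for $\Delta>1/2$.

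## Supplementary Material

Throughout, $\nu=1-\omega$. We use the minimax theorem for a continuous function that is linear on one convex set and concave on another, compact, convex set.

The *Gumbel rule* with probabilities $q$ picks $I=\arg\max_iU_i^{1/q_i}$, for i.i.d. uniform $U_i$. It satisfies $\Pr(I=i)=q_i$, and given $I=i$, the variable $U_I$ is $\mathrm{Beta}(1/q_i,1)$.

### A. Proofs of Lemmas 1–3

**Lemma 1.** The candidates at time $t$ are distinct and are drawn without looking at the time-$t$ labels. Their labels therefore form an i.i.d. array that is independent of the randomness used to draw candidates. Hence $I^T$ is also independent of that randomness. Given $W^{t-1}$ and the current candidates, $I_t$ has law $p$, so $W_t$ has law $P_t$. ∎

**Lemma 2.** The power mean $(\omega z^\varepsilon+\nu\ell_I^\varepsilon)^{1/\varepsilon}$ is continuous in $(\omega,\ell)$ and decreases to $z^\omega\ell_I^\nu$ as $\varepsilon\downarrow0$. By compactness, there are one $\varepsilon$ and finitely many moves such that, for each $(\omega,\ell)$, one of these moves makes its expectation less than $\Gamma$.

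Fix a law $\Theta$ on index sequences of length $n$. Put
$$Z_t=\prod_{s\le t}z_s,\qquad M_t=\frac{\Theta(I^t)}{p(I^t)},\qquad\Phi_t=(Z_t^\varepsilon+M_t^\varepsilon)^{1/\varepsilon}.$$
Then $M_{t+1}=M_t\ell_{I_{t+1}}$ for some $\ell\in\mathcal L$ known at time $t$. The ratio $\Phi_{t+1}/\Phi_t$ is the power mean above, with $\omega=Z_t^\varepsilon/\Phi_t^\varepsilon$. So some strategy has
$$\mathbb E(Z_n+M_n)\le2\,\mathbb E\Phi_n\le2^{1+1/\varepsilon}\Gamma^n.$$

As the strategy varies, the vectors $\big(\mathbb EZ_n+\Pr(I^n=i^n)/p(i^n)\big)_{i^n}$ form a convex set. For every $\Theta$, we have found one whose $\Theta$-average is at most $2^{1+1/\varepsilon}\Gamma^n$. By the minimax theorem, one of them has all coordinates at most $2^{2+1/\varepsilon}\Gamma^n$. ∎

**Lemma 3.** Let $\Psi_t=\log\sum_{r<s}e^{\varepsilon(S_{r,t}+S_{s,t})}$. Under the pair weights, $\langle u_{r,t}+u_{s,t},\xi^K_{t,W_t}\rangle$ has mean zero and lies in $[-2K,2K]$. Hoeffding's lemma gives $\Psi_t-\Psi_{t-1}\le2\varepsilon^2K^2$. Since $\Psi_0\le2\log m$, the first claim follows. For a fixed text, each $S_{r,t}$ is a martingale with increments bounded by $K$. Azuma's inequality gives the second claim. ∎

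### B. Achievability in Theorem 1

A $\Delta$-regular source with $\Delta\ge\Delta_c$ is also $\Delta_c$-regular. For part (i), we may therefore take $p=(1-\Delta_c,\Delta_c)$, so that $2\sqrt{p_1p_2}=\pi/4$.

**Lemma 4.** Let $\sigma_1,\sigma_2$ be i.i.d. with density $f$. For all $\omega\in[0,1]$ and $\ell\in\mathcal L$,
$$
\mathbb E\min_ie^{-\omega\sigma_i}\ell_i^{\nu}\le e^{-\omega B}.
$$

*Proof.* The variables $O_i=e^{-2\sigma_i}$ have tail $1/(1+u)$. For $\omega=1$, the left side is $\frac12\int_0^\infty u^{-1/2}(1+u)^{-2}du=\pi/4$. The cases $\omega=0$ and $\ell_1\ell_2=0$ are immediate.

Otherwise, put
$$G=\log\cosh,\quad\mu=\log\frac{\ell_2}{\ell_1},\quad\mu_*=\log\frac{p_1}{p_2},\quad\tau=\frac{\nu\mu}\omega,\quad x=\frac\omega2.$$
Then $G(\mu_*/2)=B$. The constraint $\ell\in\mathcal L$ gives $\log\sqrt{\ell_1\ell_2}=B-G((\mu_*-\mu)/2)$.

The expectation equals $(\ell_1\ell_2)^{\nu/2}$ times
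$$
\mathbb E\min(e^{-\tau}O_1,e^\tau O_2)^x
=\int_0^\infty\frac{xu^{x-1}\,du}{(1+e^\tau u)(1+e^{-\tau}u)}
=\frac{\pi x}{\sin\pi x}\,\frac{\sinh((1-x)\tau)}{\sinh\tau},
$$
by partial fractions. With the convex function $h(\tau)=\log(\sinh\tau/\tau)$, this is
$$
\frac\pi4\cdot\frac{1-\nu^2}{\cos(\pi\nu/2)}\cdot e^{h((1-x)\tau)-h(\tau)}.
$$

The logarithm of the middle factor is $-\sum_{j\ge1}\log(1-\nu^2/(2j+1)^2)$. It is convex in $\nu^2$, vanishes at $0$ and equals $B$ at $1$. So it is at most $\nu^2B$. Since $(1-x)\tau=\nu\tau+\omega\tau/2$, convexity also gives
$$h((1-x)\tau)-h(\tau)\le\omega\,(h(\tau/2)-h(\tau))=-\omega G(\tau/2).$$

The logarithm of the expectation is therefore at most
$$
-\omega B+\nu^2B-\nu G\Big(\frac{\mu_*-\mu}2\Big)-\omega G\Big(\frac\tau2\Big)
\le-\omega B+\nu^2B-G\Big(\frac{\nu\mu_*}2\Big),
$$
by convexity of $G$. Finally, $y\mapsto G(\sqrt y)$ is concave, so $G(\nu\mu_*/2)\ge\nu^2B$. ∎

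Fix the message $r$. At each step, let $\sigma_i$ be the projection of the $i$th candidate's label on $u_{r,t}$, and let $\sigma_i^K$ be the projection of the truncated label. Given the past, the pairs $(\sigma_i,|\xi_i|)$ are i.i.d. with a fixed law. Put $z=e^{B-\sigma_I^K}$, so that $\prod_tz_t=e^{BT-S_{r,T}}$. We will use
$$e^{-\omega\sigma^K}\le e^{-\omega\sigma}+\mathbf 1\{|\xi|>K\}.\tag{2}$$

**Normal mode.** Apply the Gumbel rule to the uniform variables $U_i=e^{2\sigma_i}/(1+e^{2\sigma_i})$. With probabilities $p$,
$$
\mathbb E[\sigma_I\mid I=i]=\tfrac12H(1/p_i-1),\qquad H(y)=\sum_{j\ge1}\frac y{j(j+y)}\ge\frac{\pi^2}6\,\frac y{1+y}.
$$
We have $0.19<\Delta_c<0.191$ and $H(4)>2$. The two conditional means therefore exceed $0.156$ and $1$, respectively. Hence
$$
\sum_ip_ie^{-\mathbb E[\sigma_I\mid I=i]}<0.81e^{-0.156}+0.191e^{-1}<0.77<\pi/4 .
$$

Choose $\kappa_i>\exp(B-\mathbb E[\sigma_I\mid I=i])$ with $\sum_ip_i\kappa_i<1$. For a small $\gamma\in(0,1)$, we have $\mathbb E[(e^{B-\sigma_I}/\kappa_i)^\gamma;I=i]<p_i$ for both $i$. By continuity and (2), there is a neighborhood $\mathcal N$ of $p$ such that, for all large $K$, the Gumbel rule with any $q\in\mathcal N$ satisfies
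$$
\mathbb E_q[(z/\kappa_i)^\gamma;I=i]\le p_i,\qquad\sum_iq_i\kappa_i\le1. \tag{3}
$$

**Rescue mode.** Fix $\delta>0$ and then $0<\eta<\gamma\delta$. By Lemma 4 and (2), the hypothesis of Lemma 2 holds with $\Gamma=e^\eta$ once $K$ is large.

Start in normal mode, and let $Y_t=\prod_{s\le t}z_s/\kappa_{I_s}$. At the first time $\tau$ with $Y_\tau>e^{\delta T}$, switch to the strategy of Lemma 2 for the remaining steps.

**Exact compensation.** We choose the normal-mode probabilities $q=q(i^t)\in\mathcal N$ inductively, so that the indices are i.i.d. with law $p$. Suppose this has been done up to time $t$. By (3), for $s\le t$,
$$
\Pr(\tau=s,I^s=i^s)\le e^{-\gamma\delta T}\,\mathbb E[Y_s^\gamma;\tau\ge s,I^s=i^s]\le e^{-\gamma\delta T}p(i^s).
$$
Combining this with Lemma 2 gives
$$
\epsilon:=\Pr(\tau\le t\mid I^t=i^t)\le CTe^{(\eta-\gamma\delta)T}=o(1),
$$
uniformly in $t$ and $i^t$. Let $q'$ be the law of $I_{t+1}$ given $\tau\le t$ and $I^t=i^t$. Set
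$$q(i^t)=\frac{p-\epsilon q'}{1-\epsilon}.$$
For large $T$, this lies in $\mathcal N$, and it makes the conditional law of $I_{t+1}$ exactly $p$. Lemma 1 now gives exact preservation.

**Error.** Let $\tau'=\min(\tau,T)$. Since $z$ is bounded, $Y_{\tau'}\le C'e^{\delta T}$. By (3), $\mathbb E\prod_{s\le\tau'}\kappa_{I_s}\le1$. Lemma 2 then gives $\mathbb Ee^{BT-S_{r,T}}\le CC'e^{(\delta+\eta)T}$, and so
$$
\Pr(S_{r,T}\le\eta T)\le CC'e^{-(B-\delta-2\eta)T}.
$$
By Lemma 3, this bounds $\beta_{\max}$ for large $T$, and $\beta_0\to0$. Letting $\delta\downarrow0$ proves $\underline E\ge B$.

**Small $\Delta$.** Take $p=(1-\Delta,\Delta)$, and multiply all time-$t$ labels by a keyed coin $J_t\sim\mathrm{Bernoulli}(2\Delta)$. If $J_t=1$, pick the candidate with the larger $\sigma_i$. Otherwise, pick the first candidate. The indices are i.i.d. with law $p$.

The one-step mean of $e^{-\sigma_I^K}$ tends to $1-2\Delta+2\Delta\cdot\pi/4$ as $K\to\infty$. The same decoder therefore gives $\underline E\ge(2-\pi/2)\Delta$. ∎

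### C. Achievability in Theorem 2(i)

Fix $E<D(\Delta)$. Use uniform labels and uniform time-sharing variables. A *rule* consists of a randomized choice of $I$ from $(J,U_1,\ldots,U_k)$, together with a bounded score $h$ satisfying $\int_0^1h(j,u)\,du=0$ for all $j$.

By time-sharing, the vectors $a$ with $a_i=\mathbb E[e^{-h(J,U_I)};I=i]$ form a convex set. Taking $h=-\log Z$ shows that $\inf_a\sum_ia_ic_i\le\psi(c)$. For $0<\omega\le1$, the function $\sum_ia_i\ell_i^\nu$ is linear in $a$ and concave in $\ell$. By (1) and the minimax theorem, some rule satisfies
$$\max_{\ell\in\mathcal L}\sum_ia_i\ell_i^\nu<e^{-\omega E}.$$
Divide its score by $\omega$, and put $z=e^{E-h(J,U_I)}$ for the new score. Then
$$
\max_{\ell\in\mathcal L}\mathbb E[z^\omega\ell_I^\nu]\le1.
$$
For $\omega=0$, the same holds with $h=0$ and $I\sim p$.

For a fixed rule, the left side is upper semicontinuous in $\omega$. So for each $\eta>0$, there is a finite family $\mathcal F$ of rules such that, for every $\omega\in[0,1]$, one of them makes it less than $e^\eta$.

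Treat $N$ consecutive uses of one rule as a single move, with index in $[k]^N$. Any density with respect to $p^{\otimes N}$ is a product of successive conditional densities in $\mathcal L$. Lemma 2 therefore applies with $\Gamma=e^{\eta N}$.

**Encoder.** Write $T=T_0+nN$, where $T_0=\delta T+O(N)$. For the first $T_0$ steps, use the Gumbel rule with probabilities $p$. Given the indices, the emitted labels are independent, with means at least $1/(2-\Delta)>1/2$.

The *initial test* passes if their average exceeds the midpoint of these two numbers. By Hoeffding's inequality, there is $c=c(\Delta)>0$ with two properties. The test passes on any fixed text with probability at most $e^{-cT_0}$. Under the watermark, it fails with probability $\epsilon(i^{T_0})\le e^{-cT_0}$ given the indices. Choose $\eta<c\delta$.

If the test fails, run the strategy of Lemma 2, and let $\Pi$ be the law of its indices. If the test passes, draw the remaining indices from
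$$
\frac{p^{\otimes nN}-\epsilon(i^{T_0})\,\Pi}{1-\epsilon(i^{T_0})}.
$$
This is a probability distribution for large $T$, since $\Pi\le Ce^{\eta T}p^{\otimes nN}$. Thus $I^T\sim p^{\otimes T}$ exactly.

**Decoder.** Declare a watermark if the initial test passes, or if some assignment of rules from $\mathcal F$ to the $n$ blocks gives total score above $\eta T$. If all scores are bounded by $K$, then
$$
\beta_0\le e^{-cT_0}+|\mathcal F|^{T/N}e^{-\eta^2T/(2K^2)}.
$$
Neither $\mathcal F$ nor $K$ depends on $N$, so this tends to zero for a large fixed $N$.

Markov's inequality gives $\beta_{\max}\le Ce^{2\eta T-E(T-T_0)}$. Letting $\delta,\eta\downarrow0$ and $E\uparrow D(\Delta)$ finishes the proof. ∎

### D. Two extremal problems

For $s\in[0,1]$, $\lambda\ge0$ and i.i.d. positive $R,R'$, put
$$
J_\lambda(s,R)=s\,\mathbb E\min(R^{s-1},e^\lambda R'^{\,s-1})+(1-s)\,\mathbb E\min(R^s,e^\lambda R'^{\,s}).
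$$
Let $\chi(\lambda)=\inf_{s,R}J_\lambda(s,R)$.

**Lemma 5.**

(a) $\psi(\mathbf 1)=ke^{1-k}$. Every minimizing sequence converges in law to $Z_0=(eU)^{1-k}$.

(b) $\chi(0)=\pi/4$. Along every minimizing sequence, $s\to1/2$ and $R$ converges in law to the distribution function $u/(1+u)$.

(c) Let $\mu\in\mathbb R^k$ have average $\bar\mu$. As $\nu,\lambda\downarrow0$,
$$
\log\psi(e^{\nu\mu})\ge\log\psi(\mathbf 1)+\nu\bar\mu-o(\nu),\qquad
\log\chi(\lambda)\ge-B+\lambda/2-o(\lambda).
$$

*Proof.* (a) Let $\theta=ke^{1-k}$, and let $\bar F,\bar F_0$ be the tails of $Z,Z_0$. Both variables have mean logarithm zero, and $\int\bar F_0^k=\theta$. Hence
$$
\mathbb E\min_iZ_i-\theta=\int_0^\infty\Big[\Big(\bar F^k-\frac{\theta\bar F}u\Big)-\Big(\bar F_0^k-\frac{\theta\bar F_0}u\Big)\Big]du .
$$
The value $\bar F_0(u)$ is the unique minimizer of $y^k-\theta y/u$ on $[0,1]$. This gives the lower bound, and Helly's theorem with Fatou's lemma gives the convergence. Truncating and rescaling $Z_0$ gives the upper bound.

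(b) Let $F$ be the distribution function of $R$. For $0<s<1$,
$$
\begin{aligned}
J_0&=s(1-s)\int_0^\infty[F^2+u(1-F)^2]\,u^{s-2}du\\
&=\frac{\pi s(1-s)}{\sin\pi s}+s(1-s)\int_0^\infty(1+u)\Big(F-\frac u{1+u}\Big)^2u^{s-2}du .
\end{aligned}
$$
The first term has its unique minimum $\pi/4$ at $s=1/2$. At $s\in\{0,1\}$, we have $J_0=1$. The claim follows.

(c) By homogeneity, assume $\mu\ge0$. Suppose that i.i.d. variables $X_{n,i}$ converge in law to atomless variables $X_i$, and that $\nu_n\downarrow0$. In a Skorokhod coupling, the nonnegative quotient
$$
\nu_n^{-1}\Big(\min_ie^{\nu_n\mu_i}X_{n,i}-\min_iX_{n,i}\Big)
$$
converges almost surely to $\mu_{i_*}\min_iX_i$, where $i_*$ is the minimizing index. By Fatou's lemma and symmetry, its expectation has lower limit at least $\bar\mu\,\mathbb E\min_iX_i$.

Now choose minimizers of the perturbed problems up to an error $\nu^2$ or $\lambda^2$. They form minimizing sequences for (a) or (b). Apply the preceding bound to $Z$, or to $R^{s-1}$ and $R^s$. ∎

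### E. Converses

At each step, draw an independent uniformly random tuple $A_{t,1},\ldots,A_{t,k}$ of distinct tokens, and let $P_t=\sum_ip_i\delta_{A_{t,i}}$. Every realization is a $\Delta$-regular source. Exact preservation forces $W_t=A_{t,I_t}$, with $I^T\sim p^{\otimes T}$.

Fix a message, a key and $c\in(0,\infty)^k$. Define
$$
M(w^t)=\mathbb E\Big[\prod_{s\le t}c_{I_s};\,W^t=w^t\Bigm|\zeta\Big].
$$
The new tuple is independent of the key and the past. So $M(w^t)=M(w^{t-1})\,g_t(w_t)/V$, where
$$g_t(v)=V\,\mathbb E[c_I;A_I=v]$$
for some randomized rule $I$ applied to a uniform tuple. If $M(w^{t-1})=0$, choose any rule.

Write $\langle\cdot\rangle$ for the average over tokens, and put $\tilde g=g+k^2c_{\max}/V$. Let $X_1,\ldots,X_k$ be i.i.d. uniform tokens, and extend the rule by setting $I=1$ when two of them coincide. This event has probability at most $k^2/V$, and given it, $X_1$ is uniform. So for every function $Z\ge0$,
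$$
\langle\tilde gZ\rangle\ge\mathbb E\,c_IZ(X_I)\ge\mathbb E\min_ic_iZ(X_i). \tag{4}
$$

**Lemma 6.** Let $\widetilde P$ generate text with conditional probabilities $n_t(v)/V$. Suppose that the $n_t$ are uniformly bounded and that $\langle n_t\log(\tilde g_t/n_t)\rangle\ge a$ always. Then, uniformly in the key, with $\widetilde P$-probability $1-o(1)$,
$$M(W^T)\ge e^{aT-o(T)}\widetilde P(W^T).$$

*Proof.* We have $g\le kc_{\max}$. Any set of $j\ge k$ tokens contains the whole tuple with probability $\binom jk/\binom Vk$. Hence the $j$th smallest value of $g$ is at least $c_{\min}((j-k+1)/V)^{k-1}$.

It follows that $\langle\log^2\tilde g\rangle=O(1)$. It also follows that $\langle\log(\tilde g/g)\rangle=o(1)$ once the $k-1$ smallest entries are omitted. An omitted token is ever emitted with probability $O(T/V)=o(1)$.

Chebyshev's inequality for martingales gives $\sum_t\log(\tilde g_t/n_t)(W_t)\ge aT-o(T)$ with high probability. Markov's inequality then replaces $\tilde g_t$ by $g_t$ at a cost of $o(T)$. ∎

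**Theorem 2(i).** Take $n_t=1$. Applying (4) to $Z=e^{\langle\log\tilde g\rangle}/\tilde g$ gives $\langle\log\tilde g\rangle\ge\log\psi(c)$. The decoder returns $0$ on a uniform text with probability at least $1-\alpha$. By Lemma 6,
$$
\mathbb E\Big[\prod_tc_{I_t};\text{ miss}\Big]\ge\psi(c)^Te^{-o(T)}.
$$
Take $c=\ell^\nu$ with $\ell\in\mathcal L$ positive. Since $\mathbb E\prod_t\ell_{I_t}=1$, Hölder's inequality bounds the left side by $\beta_{\max}^\omega$. For $\omega<1$, vectors $\ell$ with a zero entry contribute $+\infty$ to (1). Hence $\overline E\le D(\Delta)$. ∎

**Theorem 1: the bound $B$ and the threshold.** Take $k=2$, $c=(1,e^\lambda)$ with $\lambda\ge0$, and messages $1$ and $2$. Apply (4) with $R=\tilde g_1/\tilde g_2$ to get
$$
e^{a(s)}:=\langle\tilde g_1^s\tilde g_2^{1-s}\rangle=s\langle\tilde g_1R^{s-1}\rangle+(1-s)\langle\tilde g_2R^s\rangle\ge\chi(\lambda).
$$
At each step, let $s$ minimize $a$ on $[0,1]$, and put $n=\tilde g_1^s\tilde g_2^{1-s}e^{-a(s)}$. This density is bounded. The two values of $\langle n\log(\tilde g_r/n)\rangle$ are $a(s)+(1-s)a'(s)$ and $a(s)-sa'(s)$. Both are at least $a(s)$ at a minimizer.

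Let $N$ count the steps with $I_t=2$. Lemma 6 gives
$$
\sum_{r=1}^2\mathbb E_r[e^{\lambda N};\text{ error}]\ge\mathbb E\sum_{w^T}\min\{M_1(w^T),M_2(w^T)\}\ge\chi(\lambda)^Te^{-o(T)}.
$$
Put $\Lambda(\mu)=\log(1-\Delta+\Delta e^\mu)$ and $\lambda=\nu\mu$. Since $N$ is binomial, Hölder's inequality yields
$$
\omega\overline E\le\nu\Lambda(\mu)-\log\chi(\nu\mu).
$$
Taking $\omega=1$ gives $\overline E\le B$.

Now take $\mu=\log((1-\Delta)/\Delta)$. Then $\Lambda(\mu)-\mu/2=\log(2\sqrt{\Delta(1-\Delta)})$, which is less than $-B$ when $\Delta<\Delta_c$. By Lemma 5(c), $(1-\nu)\overline E<(1-\nu)B$ for small $\nu>0$. ∎

**Theorem 1: the bound $C\Delta$.** Fix the key, and fix a history of tokens and indices for each message $r\in\{1,2\}$. Let $x_r(v)/V$ and $y_r(v)/V$ be the probabilities of emitting $v$ with index $1$ and with index $2$. Thus $x_r,y_r\le1$. Put
$$h=\min_r(x_r+y_r),\quad L_r=\{x_r+y_r<1/5\},\quad L=L_1\cup L_2,\quad\phi_r=\langle y_r\mathbf 1_{L^c}\rangle.$$

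Considering the event that both candidates lie in $L_r$ gives $|L_r|-1\le(V-1)/5$. So $|L|\le(V-1)/2$ for large $V$. If the first candidate lies in $L_r$, the encoder emits a second candidate outside $L$ with probability at least $4/5-1/2>1/4$. Hence $|L_r|/V\le4\phi_r$, and
$$
1-\langle h\rangle\le\langle y_1+y_2\rangle\le9(\phi_1+\phi_2).
$$

For each $v$, take mass $h(v)/V$ from each encoder's law, using index $2$ first, and couple the two pieces. The mass carrying index $2$, summed over both encoders, is
$$\sum_r\langle\min(h,y_r)\rangle\ge(\phi_1+\phi_2)/5.$$
Multiplying by $46$ for each occurrence of index $2$ therefore makes the total mass at least $1$.

Iterating and averaging over the key gives a measure $\Pi$ on a common key, a common text and two index sequences. Its marginals are dominated by the true laws, and $\int46^{N_1+N_2}d\Pi\ge1$. Its total mass is at most $2\beta_{\max}$, because the decoder errs for at least one of the two messages. Hölder's inequality gives
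$$1\le(2\beta_{\max})^{1/3}(1+46^3\Delta)^{2T/3}.$$
Hence $\overline E\le2\cdot46^3\Delta$. ∎

**Theorem 3.** Take $c=(1,1)$, and reveal $\zeta_t$ together with $W_t$. The estimates on $g$ hold for each value of $\zeta_t$. Lemma 6 and its two applications therefore remain valid when $\langle\cdot\rangle$ also averages over $\zeta_t$.

Let $\epsilon(\zeta_t)$ be the probability of choosing index $2$. Its mean is $\Delta$ for every history. With $\delta=(1/2-\Delta)/2$, the event $\epsilon\le1/2-\delta$ thus has probability bounded below.

We claim that, for some $\delta'>0$ and all large $V$, every fixed rule with $\epsilon\le1/2-\delta$ satisfies
$$
\langle\log\tilde g\rangle\ge\log\psi(\mathbf 1)+\delta',\qquad
\langle\tilde g^s\tilde g_2^{1-s}\rangle\ge\pi/4+\delta',
$$
for all $s$ and all rules for the other message. Otherwise, along some sequence, the gap in the last inequality of (4) tends to zero for $Z=e^{\langle\log\tilde g\rangle}/\tilde g$ or for $Z=R^{s-1}$. By Lemma 5, $Z$ has an atomless limit law. The rule then picks the smaller value of $Z$ with probability tending to $1$. This forces $\epsilon\to1/2$, a contradiction. Averaging over $\zeta_t$ proves both strict inequalities.

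For the last bound, let $F(y)$ be the probability that $\tilde g\le y$, for a uniform token and a random $\zeta_t$. Applying (4) to the indicator of $\{\tilde g\le y\}$ gives $F(y)\le y$. Also, $\int_0^1F=\langle(1-\tilde g)_+\rangle\le\Delta$. Since $F$ increases and $1/y$ decreases, Chebyshev's integral inequality gives
$$
-\langle\log\tilde g\rangle\le\int_0^1\frac{F(y)}y\,dy\le\Delta+\frac\Delta{1-\Delta}\log\frac1\Delta.\qquad∎
$$

### F. Evaluation of the detection exponent

**Theorem 2(ii).** Put $D_k=k-1-\log k$ and $\kappa=-\frac1k\sum_i\log(kp_i)$. The stated condition is equivalent to $\kappa\le D_k$. Taking $\omega=1$ in (1) gives $D(\Delta)\le D_k$.

Hölder's inequality applied to $\int\prod_i\bar F(u/c_i)\,du$ gives
$$
\psi(c)\le\psi(\mathbf 1)\prod_ic_i^{1/k}. \tag{5}
$$
By the AM–GM inequality, $\prod_i\ell_i^{1/k}\le e^\kappa$ on $\mathcal L$. If $\kappa\le D_k$, then $\psi(\ell^\nu)\le e^{-D_k+\nu\kappa}\le e^{-\omega D_k}$, so equality holds.

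If $\kappa>D_k$, take $\ell_i=1/(kp_i)$. Lemma 5(c) gives, for small $\nu$,
$$D(\Delta)\le\frac{D_k-\nu\kappa+o(\nu)}{1-\nu}<D_k.\qquad∎$$

For part (iii), we have $k=2$. Put $\varphi(\lambda)=-\log\psi(1,e^\lambda)$. By homogeneity,
$$
D(\Delta)=\inf_{0<\omega\le1,\ \mu\in\mathbb R}\frac{\varphi(\nu\mu)+\nu\Lambda(\mu)}\omega. \tag{6}
$$

**Lemma 7.** For all $c\ge1$, $\varphi(\log c)\ge e^{-1-c}$. For each $\delta\in(0,1)$ and all large $c$, $\varphi(\log c)\le e^{1-(1-\delta)c}$.

*Proof.* For the lower bound, let $\epsilon=e^{-1-c}$. Pick index $2$ exactly when $U_1\le\epsilon<U_2$. The $c$-weighted density $g$ of the chosen label equals $\epsilon$ on $[0,\epsilon]$ and $1+c\epsilon$ elsewhere. Taking $Z\propto1/g$ gives
$$\log\psi(1,c)\le\int\log g\le\epsilon(\log\epsilon+c)=-\epsilon.$$

For the upper bound, rescale so that $\mathbb E\min(Z,cZ')=1$. We must show that $\mathbb E\log Z\le e^{-a}$, where $a=(1-\delta)c-1$. We may assume $\mathbb E\log Z>0$.

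Put $d(z)=z-1-\log z$. Define a symmetric function $Q$ by
$$
Q(z,z')=d(z)+\min(z',cz)-1-\log z'\qquad(z\le z').
$$
Then $\mathbb EQ(Z,Z')=-2\,\mathbb E\log Z<0$. Considering the two values of the minimum gives
$$
Q(z,z')\ge\min\{d(z)+d(z'),\ \log(c/(ez'))\}\qquad(z\le z'). \tag{7}
$$

Since $\mathbb E\min(Z,Z')\le1$, the tail of $Z$ satisfies $\bar F(u)\le u^{-1/2}$. By (7), $\mathbb EQ_-=O(c^{-1/2})$, and hence $\mathbb EQ_+=O(c^{-1/2})$. Applying (7) on $\{Z,Z'\le\sqrt c\}$ shows that $Z\to1$ in probability as $c\to\infty$, uniformly over the laws considered.

Let $\mathcal H=(c/e,\infty)$. By (7), $Q\ge0$ unless one argument lies in $\mathcal H$. For large $c$ and $z'\in\mathcal H$, we have
$$\mathbb E[\min(z',cZ);Z\notin\mathcal H]\ge(1-\delta)\min(z',c),\qquad d(z')\ge z'/2.$$
Summing over the cases in which one or both arguments lie in $\mathcal H$,
$$
\begin{aligned}
\mathbb EQ&\ge2\,\mathbb E[(1-\delta)\min(Z,c)-1-\log Z;\,Z\in\mathcal H]+\tfrac12\mathbb E[\min(Z,Z');\,Z,Z'\in\mathcal H]\\
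&\ge\int_{e^a}^\infty\Big(\frac{\bar F(u)^2}2-\frac{2\bar F(u)}u\Big)du\ \ge\ -\int_{e^a}^\infty\frac{2\,du}{u^2}=-2e^{-a}.
\end{aligned}
$$
The second step uses that the first integrand is at least $-(\log Z-a)_+$. ∎

**Theorem 2(iii).** Let $L=\log(1/\Delta)$, and fix a small $\delta>0$.

For the upper bound, take $\lambda=\log((1+\delta)L)$. Lemma 7 gives $\varphi(\lambda)\le\Delta$ for small $\Delta$. Choosing $\mu=\lambda+1$ and $\omega=1/\mu$ in (6) gives
$$
D(\Delta)\le(\lambda+1)\Delta+\lambda\Delta e^{\lambda+1}=(1+\delta+o(1))\,e\Delta L\log L .
$$

For the lower bound, put $\theta=(1-\delta)e\Delta L$ and
$$
E=\mathrm{KL}(\theta\|\Delta)=\theta\,\big(\log L+\log(1-\delta)+o(1)\big).
$$
We have $\Lambda(\mu)\ge\mu\theta-E$ for all $\mu$. By (6), $D(\Delta)\ge E$ follows once $\varphi(\lambda)+\lambda\theta\ge E$ for every real $\lambda$. For small $\Delta$, there are three cases.

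- If $\lambda\ge E/\theta$, use $\varphi(\lambda)\ge0$.
- If $0\le\lambda<E/\theta$, then $e^\lambda\le(1-\delta+o(1))L$. Lemma 7 gives $\varphi(\lambda)\ge\Delta^{1-\delta+o(1)}\ge E$.
- If $\lambda<0$, then (5) gives $\varphi(\lambda)+\lambda\theta\ge\varphi(0)+\lambda(\theta-\frac12)\ge1-\log2\ge E$.

Letting $\delta\downarrow0$ completes the proof. ∎
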